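# A Sharp Comparison of VB Factorizations for Sparse Estimation with Correlated Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Bayesian (VB) sparse regression is commonly built on either a Gaussian scale mixture prior (VB-GSM) or a bilinear Gaussian prior (VB-BG). Wipf (2016) showed that the two objectives agree for orthonormal designs, and that VB-BG stops favoring sparsity in the limit where a transformation $\Psi$ of the measurements degenerates to rank one. We treat all designs between these extremes. Uniformly over the data and the noise level, the two optimal costs differ by at most $2(m-1)\log\kappa(\Psi)$ plus an explicit constant, where $m$ is the number of features and $\kappa$ is the condition number. The coefficient $2(m-1)$ is optimal. We also prove that global minimizers of VB-BG recover a unique sparsest solution as the noise vanishes, for every design without parallel columns. Finally, we resolve the rank-one limit to the next order. At condition number $1/\epsilon$, VB-GSM succeeds when the noise parameter is $o(\epsilon^2)$, whereas VB-BG can fail until it falls to order $\epsilon^4$. In between, VB-BG asymptotically solves an explicit nuclear norm problem, whose solution can be fully dense.

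## 1. INTRODUCTION

VB inference requires a choice of latent variables and of a factorization over them, and two choices encoding similar beliefs can yield very different estimators. We study this effect in the model $y=\Phi x+e$, where $e\sim\mathcal N(0,\lambda I)$ and $x$ is believed to be sparse. The design $\Phi=[\phi_1,\dots,\phi_m]\in\mathbb R^{n\times m}$ has rank $n$ and no zero columns. We write $G=\Phi^\top\Phi$ and $D_x=\mathrm{diag}[x]$, with $\odot$ for the Hadamard product and $|\cdot|$ for the determinant of a matrix.

The first approach, *VB-GSM*, gives each $x_i$ a Gaussian prior with random precision $\gamma_i$ and uses the factorization $q(x)q(\gamma)$ (Bishop & Tipping, 2000). The second, *VB-BG*, sets $x=a\odot b$ with Gaussian $a$ and $b$, and uses $q(a)q(b)$. With non-informative priors, Wipf (2016, Propositions 2.1 and 2.2) reduced them to the minimization of

$$\mathcal L_{\rm GSM}(\Gamma)=y^\top(\lambda I+\Phi\Gamma^{-1}\Phi^\top)^{-1}y+\log|\lambda I+\Phi\Gamma^{-1}\Phi^\top| \tag{1}$$

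over diagonal $\Gamma\succ0$, and of

$$\mathcal L_{\rm BG}(W)=\mathcal L_{\rm GSM}(W\odot G)+\log|W\odot G|-\log|W|-\textstyle\sum_i\log G_{ii} \tag{2}$$

over all $W\succ0$. In (2), formula (1) is evaluated at a full matrix, and the final constant makes the costs coincide when $W$ is diagonal. Both costs are defined for $\lambda\ge0$. We denote their infima by $J_{\rm GSM}$ and $J_{\rm BG}$.

The central comparison in that paper is its Proposition 2.4. When $\lambda=0$, replacing $(\Phi,y)$ by $(\Psi\Phi,\Psi y)$ with $\Psi$ invertible only shifts (1) by a constant, but it changes the shape of (2). As $\Psi$ tends to a rank-one matrix, (2) becomes equivalent to (1) with the diagonal restriction removed, and this cost is unbounded below at non-sparse solutions. The result does not quantify the effect of any invertible $\Psi$. The same paper suggests, without proof, that the two methods nevertheless share their noiseless global solution under mild conditions.

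To our knowledge these questions have remained open. Exact solutions of bilinear VB models concern fully observed matrices or whitened inputs (Nakajima et al., 2013; Zhang & Randrianarisoa, 2026). The theory of (1) is much more developed (Wipf & Rao, 2004; Wipf, 2011; Wipf et al., 2011; Xiao & Slock, 2026), but it relies on $\Gamma$ being diagonal.

We contribute the following:

- Section 2 contains the main result, a bound on $J_{\rm GSM}-J_{\rm BG}$ for every design, data vector and noise level, with optimal dependence on $\kappa(\Psi)$. It also proves the suggested agreement of global solutions, with a stability bound under noise.
- Section 3 identifies the estimator that VB-BG produces near the rank-one limit, and the noise level at which it returns to the sparsest solution.
- Section 4 gives families of problems on which VB-GSM succeeds and the global minimizers of VB-BG fail.

All proofs follow the references.

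## 2. CASE I: FIXED DESIGNS

For $\lambda>0$ both methods are penalized regressions. Define

$$f(x,W)=x^\top(W\odot G)x+\log|W\odot G+G/\lambda|-\log|W|-\textstyle\sum_i\log G_{ii}. \tag{3}$$

Let $g_{\rm BG}(x)$ be the infimum of $f$ over $W\succ0$, and $g_{\rm GSM}(x)$ its infimum over diagonal $W\succ0$. Completing the square gives, for either method,

$$J=n\log\lambda+\inf_x\mathcal E(x),\qquad \mathcal E(x)=\tfrac1\lambda\|y-\Phi x\|^2+g(x).$$

If $\Gamma$ or $W$ is optimal to within some tolerance, the associated posterior mean minimizes $\mathcal E$ to within the same tolerance. We state results for such approximate minimizers, so the infima need not be attained.

### 2.1. Gaussian Scale Mixture Factorization

The penalized form of VB-GSM comes from Wipf et al. (2011), and the maximal sparsity of its noiseless global minimum from Wipf & Rao (2004). We need only an elementary estimate. With $\Lambda(A)=\log|I+AA^*/\lambda|$,

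$$\Lambda(\Phi D_x)\le g_{\rm GSM}(x)\le\Lambda(\Phi D_x)+\|x\|_0. \tag{4}$$

Thus each linearly independent column in use costs about $\log(1/\lambda)$.

### 2.2. Bilinear Gaussian Factorization

The off-diagonal entries of $W$ can only lower the cost, and the question is by how much. Call a subspace spanned by columns of $\Phi$, including $\{0\}$, a *flat*. Let $\delta(\Phi)\in(0,1]$ be the smallest nonzero distance from a normalized column $\phi_i/\|\phi_i\|$ to a flat. Put

$$\Delta(\Phi)=2(m-1)\log\frac1{\delta(\Phi)}+m\log n+4n^2\log(m+1)+n.$$

**Proposition 2.1 (main result).** *For every $\Phi$, every $y$ and every $\lambda\ge0$,*

$$J_{\rm BG}\le J_{\rm GSM}\le J_{\rm BG}+\Delta(\Phi).$$

*In particular, for every invertible $\Psi$, the optimal costs for $(\Psi\Phi,\Psi y)$ satisfy*

$$J_{\rm BG}\le J_{\rm GSM}\le J_{\rm BG}+2(m-1)\log\kappa(\Psi)+\Delta(\Phi). \tag{5}$$

*Moreover, for every $x$ there is an $x'$, supported on linearly independent columns, such that $\Phi x'=\Phi x$ and $g_{\rm GSM}(x')\le g_{\rm BG}(x)+\Delta(\Phi)$ for all $\lambda>0$.*

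Any candidate for VB-BG can therefore be rounded to a sparse candidate for VB-GSM, at a price independent of both the candidate and the noise level. No incoherence or general position assumption is involved. The dependence on $\Psi$ cannot be improved:

**Proposition 2.2.** *For all $2\le n\le m$ there are $\Phi$ and $y$ with the following property. For $\lambda=0$ and $\Psi=\mathrm{diag}[1,\epsilon,\dots,\epsilon]$, the optimal costs for $(\Psi\Phi,\Psi y)$ are finite and*

$$J_{\rm GSM}-J_{\rm BG}=2(m-1)\log(1/\epsilon)+O(1)\qquad(\epsilon\to0).$$

Together these results give the exact worst-case growth of the non-invariance found by Wipf (2016). It is governed by the number of features $m$, although $\Psi$ acts on only $n$ measurements.

**Small-Noise Limit:** For a fixed design the gain from a full $W$ stays bounded, while the cost of an extra active column diverges as $\lambda\to0$. This leads to the next result.

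**Proposition 2.3.** *(i) Let $k=\min\{\|x\|_0:\Phi x=y\}$. Then $J_{\rm BG}=(n-k)\log\lambda+O(1)$ as $\lambda\to0$. At $\lambda=0$, we have $J_{\rm BG}=-\infty$ if and only if $k<n$.*

*(ii) Suppose no two columns of $\Phi$ are parallel, and $x^0\ne0$ is the unique sparsest representation of $\Phi x^0$. Let $y=\Phi x^0+e$ with $\|e\|\le R\sqrt\lambda$. For all sufficiently small $\lambda$, every $\hat x$ with $\mathcal E_{\rm BG}(\hat x)\le\inf\mathcal E_{\rm BG}+R$ satisfies*

$$\|\hat x-x^0\|\le C\sqrt\lambda,$$

*where $C$ depends only on $\Phi$, $x^0$ and $R$.*

Invertible transformations preserve the assumptions on $\Phi$ and $x^0$ in (ii). So no fixed $\Psi$, however ill-conditioned, removes the preference of VB-BG for the sparsest solution as $\lambda\to0$.

## 3. CASE II: NEARLY RANK-ONE DESIGNS

To reconcile Proposition 2.3 with the rank-one limit, we let the design and the noise parameter vary together. Throughout this section $n\ge2$, the pair $(\Phi,y)$ is fixed, and any $n$ columns of $\Phi$ are linearly independent. Fix a unit vector $v$ with $v^\top y\ne0$ and $v^\top\phi_i\ne0$ for all $i$. We apply both methods to $(\Psi_\epsilon\Phi,\Psi_\epsilon y)$ along sequences with

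$$\Psi_\epsilon=vv^\top+\epsilon(I-vv^\top),\qquad\epsilon\to0,\qquad 0<\lambda=o(\epsilon^2). \tag{6}$$

Set $\theta=\epsilon^2/\sqrt\lambda$. A sequence $\hat x$ is *minimizing* if $\mathcal E(\hat x)\le\inf\mathcal E+o(\min\{1,\theta\})$.

### 3.1. Gaussian Scale Mixture Factorization

Condition (6) places even the weak measurement directions above the noise level. This is enough for VB-GSM.

**Proposition 3.1.** *Suppose $\Phi x=y$ has a unique sparsest solution $x^0$, with $\|x^0\|_0<n$. Then every minimizing sequence for VB-GSM converges to $x^0$.*

### 3.2. Bilinear Gaussian Factorization

For $s\ge0$ and a matrix $A$ with singular values $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, define

$$h(s)=\inf_{w>0}\{s^2w+\log(1+1/w)\},\qquad H(A)=\textstyle\sum_jh(\sigma_j(A)).$$

Here $h$ is the scalar type-II penalty of Wipf et al. (2011). Define also

$$q_i=\phi_i-\frac{v^\top\phi_i}{v^\top y}\,y,\qquad T(x)=\sum_i\frac{x_i}{v^\top\phi_i}\,q_iq_i^\top.$$

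**Intermediate Noise:** We begin with $\lambda$ of order $\epsilon^4$ or larger.

**Proposition 3.2.** *Suppose $\theta\to\theta_0<\infty$. Let $P(x)=H(\theta_0T(x))/\theta_0$ if $\theta_0>0$, and $P(x)=2\|T(x)\|_*$ if $\theta_0=0$. For every $x$ with $\Phi x=y$,*

$$g_{\rm BG}(x)=h\big(|v^\top y|/\sqrt\lambda\big)+\theta P(x)+o(\theta). \tag{7}$$

*If the matrices $\phi_i\phi_i^\top$ are linearly independent, then every minimizing sequence for VB-BG is bounded, and its limit points minimize $P(x)$ subject to $\Phi x=y$.*

The independence condition holds for almost every design with $m\le n(n+1)/2$. The first term of (7) is the same for all feasible $x$, which reflects the indifference to sparsity observed by Wipf (2016). The second term determines the estimate.

For $\epsilon^4\ll\lambda\ll\epsilon^2$, this term is a nuclear norm, so the limiting problem is convex. It resembles the trace Lasso (Grave et al., 2011), to which Wipf compared VB-BG, but it involves second moments of the columns centered at the data. When all $x_iv^\top\phi_i$ are nonnegative, it is a locality-weighted $\ell_1$ norm of the kind used by Yu et al. (2009).

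**Low Noise:** Below the scale $\epsilon^4$, recovery returns for generic designs of moderate size.

**Proposition 3.3.** *Let $1\le k<n$ and $m\le(n-k)(n-k+1)/2$. For almost every $\Phi$ the following holds. If $\Phi x=y$ has a unique sparsest solution $x^0$, with $\|x^0\|_0=k$, and if $\lambda=o(\epsilon^4)$, then every minimizing sequence for VB-BG converges to $x^0$.*

## 4. EXAMPLES

The simulations of Wipf (2016) produced nearly dense VB-BG estimates on correlated designs. The following family shows that dense estimates can persist under exact global optimization.

**Proposition 4.1.** *Let $2\le k<n$ and $m=n(n+1)/2$. Fix $v$ and a support of size $k$. For almost every $\Phi$ and $x^0$ with this support, take $y=\Phi x^0$. Under (6), with $\lambda/\epsilon^4$ bounded away from zero, minimizing sequences for VB-GSM converge to $x^0$. Those for VB-BG converge to a vector with all $m$ entries nonzero.*

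A second family shows that the scale $\epsilon^4$ in Proposition 3.3 is sharp. Suppose $k\ge2$ and

$$n+k\le m\le(n-k)(n-k+1)/2.$$

This includes the dimensions $(n,m,k)=(50,100,20)$ of those simulations. Choose $n$ columns outside the support of $x^0$ so that the points $\phi_i/(v^\top\phi_i)$ lie within distance $\rho$ of $y/(v^\top y)$ and form a simplex with that point in its relative interior. The feasible $x$ on these columns has $\|T(x)\|_*\le|v^\top y|\rho^2$. In contrast, $T(x^0)$ has rank $k-1\ge1$ and does not depend on these columns.

For small $\rho$, then, $x^0$ does not minimize $\|T(x)\|_*$. This remains true under small perturbations of $(\Phi,x^0)$, so we may also impose the generic hypotheses of Section 3. On the resulting problems VB-BG recovers $x^0$ when $\lambda\ll\epsilon^4$ and fails when $\epsilon^4\ll\lambda\ll\epsilon^2$. VB-GSM recovers it in both ranges.

## 5. DISCUSSION

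The two factorizations share their global solution in the small-noise limit, but they can need very different noise levels to reach it. For the second family of Section 4, choosing VB-BG has the same effect on the required scale of $\lambda$ as squaring the condition number.

These results concern global optima. They do not show that coordinate descent finds them, and they do not cover the matrix recovery problem also studied by Wipf (2016). The coefficient of $\log\kappa(\Psi)$ in (5) is optimal, but we have not tried to optimize the additive constant.

## SUPPLEMENT: PROOFS

The function $f$ is unchanged when the measurements are rotated, or when $\phi_i$ and $x_i$ are rescaled by reciprocal nonzero factors. We use both symmetries freely. For an index set $S$, write $G_S=\Phi_S^\top\Phi_S$.

### A. Preliminary Bounds

**Proof of (4).** In terms of prior variances $w_i>0$,

$$g_{\rm GSM}(x)=\inf_w\Big\{\sum_i\frac{x_i^2}{w_i}+\log\sum_S\lambda^{-|S|}|G_S|\prod_{i\in S}w_i\Big\}.$$

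Letting $w_i\to x_i^2$ gives the upper bound. The lower bound follows because $\exp(\sum_ix_i^2/w_i)\prod_{i\in S}w_i\ge\prod_{i\in S}x_i^2$ for every $S$. ∎

Minimizing in the definition of $h$ gives $h(0)=0$ and $h'(s)=\sqrt{s^2+4}-s$. We use the following consequences:

- $h$ is increasing and concave, with $h'(0)=2$.
- $h(s)\ge2\log(1+s)$, and $h(s)=2\log s+O(1)$ as $s\to\infty$.
- $sh'(s)$ increases to $2$, so $t\mapsto h(e^t)$ is convex and $2$-Lipschitz.

**Lemma A.1.** *For complex matrices $A,B$ of equal size and any $W\succ0$,*

$$\mathrm{tr}[AWA^*]+\log|I+BW^{-1}B^*|\ge H(AB^*).$$

*For real $A,B$, the infimum over real $W$ equals the right side, and*

$$\inf_W\{\mathrm{tr}[AWA^\top]+\mathrm{tr}[BW^{-1}B^\top]\}\le2\|AB^\top\|_*.$$

*Proof.* Let $X=AW^{1/2}$ and $Y=BW^{-1/2}$. The inequality

$$\textstyle\sum_jh(\sigma_j(XY^*))\le\sum_jh(\sigma_j(X)\sigma_j(Y))$$

holds whenever $h(e^t)$ is increasing and convex (Horn & Johnson, 1991, Section 3.3). By definition, $h(\alpha\beta)\le\alpha^2+\log(1+\beta^2)$. This proves the first claim.

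For the upper bounds, replace $A^\top A$ and $B^\top B$ by $A^\top A+tI$ and $B^\top B+tI$, which increases both objectives. After a congruence of $W$, the second matrix is $I$ and the first is diagonal, with entries $s_j^2$ equal to the eigenvalues of their product. Minimizing over diagonal $W$ gives $\sum h(s_j)$ and $2\sum s_j$ respectively. As $t\to0$, the $s_j$ tend to the singular values of $AB^\top$, up to zeros. ∎

**Lemma A.2.** *Let $c\in\mathbb C^n$ be a unit vector such that $\ell=\Phi^\top c$ has no zero entry. Put $Z(c)=\sum_ix_i\phi_i\phi_i^\top/\ell_i$. Then*

$$g_{\rm BG}(x)\ge H\big(Z(c)/\sqrt\lambda\big)+\textstyle\sum_i\log(|\ell_i|^2/G_{ii}).$$

*Proof.* Since $G\succeq\ell\ell^*$, the Schur product theorem gives $W\odot G\succeq D_\ell WD_\ell^*$. Use this in the determinant in (3), leaving the quadratic term unchanged. With $A=\Phi D_x$ and $B=\Phi(D_\ell^*)^{-1}/\sqrt\lambda$, we obtain

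$$f(x,W)\ge\mathrm{tr}[AWA^*]+\log|I+BW^{-1}B^*|+\textstyle\sum_i\log(|\ell_i|^2/G_{ii}).$$

Now apply Lemma A.1, noting that $AB^*=Z(c)/\sqrt\lambda$. ∎

A *flag* is a chain of flats $F_0\subset\dots\subset F_n$ with $\dim F_j=j$. Given $x$ and a flag, set

$$I_j=\{i:\phi_i\in F_j\setminus F_{j-1}\},\qquad u_j=\sum_{i\in I_j}x_i\phi_i,\qquad t_j=\mathrm{dist}(u_j,F_{j-1}),$$

and $U=[u_1,\dots,u_n]$.

The next lemma bounds a determinantal infimum by coefficients of a polynomial, in the spirit of the capacity bounds of Gurvits (2004). Extracting coefficients along a flag is a form of the iterated residues used for hyperplane arrangements (Brion & Vergne, 1999).

**Lemma A.3.** *Let $\Delta_0=2(m-1)\log(1/\delta(\Phi))+m\log n$. For every flag and every $0\le k\le n$,*

$$g_{\rm BG}(x)+\Delta_0\ \ge\ \Lambda(U)\ \ge\ \textstyle\sum_{j\le k}\log(t_j^2/\lambda). \tag{8}$$

*Proof.* Normalize the columns, and rotate so that $F_j$ is spanned by the first $j$ coordinate axes. For $i\in I_j$ put $a_i=\Phi_{ji}$. Then $|a_i|\ge\delta(\Phi)$, and $|a_i|=1$ on the nonempty set $I_1$. Hence $\prod_i|a_i|\ge\delta(\Phi)^{m-1}$.

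For $\zeta\in\mathbb C^n$ define

$$p_i(\zeta)=\phi_i^\top\zeta,\qquad Y(\zeta)=\sum_i\frac{x_i}{p_i(\zeta)}\phi_i\phi_i^\top D_\zeta.$$

For row and column sets $R,S$ of equal size, possibly empty, let $P_{RS}=\det(Y_{RS})\prod_ip_i$. By Cauchy–Binet, each term of $\det Y_{RS}$ has distinct factors $p_i$ in its denominator. So $P_{RS}$ is a homogeneous polynomial of degree $m$.

On the torus $|\zeta_1|=\dots=|\zeta_n|=1$, apply Lemma A.2 with $c=\zeta/\sqrt n$. The singular values of $Z(c)$ are $\sqrt n$ times those of $Y$, and $h(s)\ge\log(1+s^2)$. Thus, almost everywhere on the torus,

$$n^me^{g_{\rm BG}(x)}\ge|I+YY^*/\lambda|\prod_i|p_i|^2=\sum_{R,S}\lambda^{-|S|}|P_{RS}(\zeta)|^2. \tag{9}$$

We now identify one coefficient of each $P_{RS}$. Substitute $\zeta_j=\tau^{(m+1)^j}$, which sends distinct monomials of degree $m$ to distinct powers of $\tau$, and let $\tau\to\infty$. For $i\in I_j$, the ratio $\Phi_{li}\zeta_l/p_i$ tends to $1$ if $l=j$ and to $0$ otherwise. Hence $Y\to U$. With $\zeta^\mu=\prod_j\zeta_j^{|I_j|}$, it follows that

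$$P_{RS}/\zeta^\mu\to\det(U_{RS})\textstyle\prod_ia_i.$$

A Laurent polynomial with a finite limit at infinity has that limit as its constant term. So the right side is the coefficient of $\zeta^\mu$ in $P_{RS}$.

Averaging (9) over the torus and using Parseval's identity gives

$$n^me^{g_{\rm BG}(x)}\ge\prod_ia_i^2\sum_{R,S}\lambda^{-|S|}\det(U_{RS})^2=e^{\Lambda(U)}\prod_ia_i^2.$$

This is the first inequality. For the second, keep only the leading $k\times k$ minor of the triangular matrix $U$. ∎

### B. Proofs for Section 2

We choose flags greedily. Given $F_{l-1}$, partition the indices with $\phi_i\notin F_{l-1}$ into *level-$l$ classes* according to the flat $F_{l-1}+\mathrm{span}[\phi_i]$. For a class $K$ put $y_K=\sum_{i\in K}x_i\phi_i$. A *greedy step* takes $F_l$ to be the flat of a class maximizing $\mathrm{dist}(y_K,F_{l-1})$. After this step,

$$\mathrm{dist}(y_K,F_{l-1})\le t_l\ \text{ for all level-}l\text{ classes }K,\qquad\mathrm{dist}(\Phi x,F_{l-1})\le mt_l. \tag{10}$$

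Every level-$(l+1)$ class is a union of level-$l$ classes, since vectors parallel modulo $F_{l-1}$ remain parallel modulo $F_l$.

**Proof of Proposition 2.1.** Restricting $W$ to be diagonal gives $J_{\rm BG}\le J_{\rm GSM}$.

Fix $x$ and build a flag by greedy steps. Let $r\ge0$ be maximal with $t_1,\dots,t_r>0$. By (10), $\Phi x\in F_r$. Choose orthonormal coordinates adapted to the flag, with signs such that $[u_j]_j=t_j$. For $l\le j$, the set $I_j$ is a union of at most $m$ level-$l$ classes. Hence

$$|[u_j]_l|\le mt_l,\qquad|[\Phi x]_l|\le mt_l. \tag{11}$$

*Step 1: replace each $u_j$ by a single column.* For $j\le r$, choose nested sets $I_j=K_j\supseteq\dots\supseteq K_1$, where $K_l$ is a level-$l$ class inside $K_{l+1}$ maximizing the average $[y_K]_j/|K|$. These averages do not decrease as we descend, so $[y_{K_l}]_j\ge t_j/m$ for all $l\le j$.

Pick $i_j\in K_1$, and let $w_j$ be the multiple of $\phi_{i_j}$ with $[w_j]_j=t_j$. The vectors $w_j$ and $y_{K_l}$ are parallel modulo $F_{l-1}$. Therefore, by (10),

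$$|[w_j]_l|=\frac{t_j}{[y_{K_l}]_j}\,|[y_{K_l}]_l|\le mt_l\qquad(l\le j). \tag{12}$$

*Step 2: represent $\Phi x$ on these columns.* In the first $r$ coordinates, (11) and (12) say that

$$[u_1,\dots,u_r]=D_tR_1,\qquad[w_1,\dots,w_r]=D_tR_2,\qquad\Phi x=D_tb.$$

Here $R_1,R_2$ are unit upper triangular, and all entries of $R_1,R_2,b$ are at most $m$ in absolute value.

Let $\beta=R_2^{-1}b$. Define $x'$ by $x'_{i_j}\phi_{i_j}=\beta_jw_j$, with all other entries zero. Then $\Phi x'=\Phi x$, and the columns used are independent. If $r=0$, this gives $x'=0$.

Each step of back substitution multiplies $1+\sum_{j\ge l}|\beta_j|$ by at most $m+1$, so $\|\beta\|_1\le(m+1)^n$. The same bound holds for each column of $R_1^{-1}R_2$. Thus $\|R_1^{-1}R_2D_\beta\|_2\le(m+1)^{2n}$. Apart from zero columns and ordering, $\Phi D_{x'}$ equals $[u_1,\dots,u_r]R_1^{-1}R_2D_\beta$. Lemma A.3 now gives

$$n+\Lambda(\Phi D_{x'})\le n+\Lambda(U)+4n^2\log(m+1)\le g_{\rm BG}(x)+\Delta(\Phi). \tag{13}$$

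The construction does not involve $\lambda$. With (4), this proves the rounding claim, and hence the bound on $J_{\rm GSM}$ for $\lambda>0$.

*Step 3: the case $\lambda=0$.* Fix $W$, and let $x$ minimize $x^\top(W\odot G)x$ subject to $\Phi x=y$. Then

$$\lim_{\lambda\to0}\big[f(x,W)+n\log\lambda\big]=\mathcal L_{\rm BG}(W)\big|_{\lambda=0}. \tag{14}$$

Adding $n\log\lambda$ to (13) and taking the limit gives

$$n+\log|\Phi D_{x'}^2\Phi^\top|\le\mathcal L_{\rm BG}(W)+\Delta(\Phi).$$

The left side is at least $J_{\rm GSM}$. To see this, take $\Gamma^{-1}=D_{x'}^2+\tau I$ with $\tau\to0$, and bound the data term by $x'^\top\Gamma x'\le n$. Now minimize over $W$.

Finally, $\Psi$ multiplies distances to flats by at least $\sigma_{\min}(\Psi)$ and column lengths by at most $\sigma_{\max}(\Psi)$. Hence $\delta(\Psi\Phi)\ge\delta(\Phi)/\kappa(\Psi)$, which gives (5). ∎

**Proof of Proposition 2.3.** We treat both parts together. In (i), take $e=0$ and let $x^0$ be any sparsest solution. Put $y^0=\Phi x^0$ and $k=\|x^0\|_0$. By (4),

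$$\inf\mathcal E_{\rm BG}\le k\log(1/\lambda)+O(1). \tag{15}$$

By (8), $g_{\rm BG}\ge-\Delta_0$, which gives the matching bound if $k=0$.

Otherwise, let $d>0$ be the least distance from $y^0$ to a flat not containing it, and let $\hat x$ be within a constant of optimal. Then $\|y-\Phi\hat x\|^2=O(\lambda\log(1/\lambda))$, so $\|y^0-\Phi\hat x\|\le d/2$ for small $\lambda$. No flat of dimension below $k$ contains $y^0$. By (10), a greedy flag for $\hat x$ therefore has $t_j\ge d/(2m)$ for $j\le k$. So (8) gives

$$g_{\rm BG}(\hat x)\ge k\log(1/\lambda)-O(1). \tag{16}$$

This proves the expansion in (i). It also improves the residual bound to $\|y-\Phi\hat x\|=O(\sqrt\lambda)$.

Now take $\lambda=0$. If $k<n$, the choice $\Gamma^{-1}=D_{x^0}^2+\tau I$ with $\tau\to0$ gives $J_{\rm BG}\le J_{\rm GSM}=-\infty$. If $k=n$, the proof of (16) applies uniformly to all feasible $x$, and (14) gives $J_{\rm BG}>-\infty$.

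For (ii), fix $i$ outside the support of $x^0$. Start a flag with $F_1=\mathrm{span}[\phi_i]$ and continue greedily. Since no columns are parallel, $t_1=|\hat x_i|\|\phi_i\|$. Also $y^0\notin F_k$, since otherwise a basis of $F_k$ consisting of $k$ columns and including $\phi_i$ would give a second sparsest representation.

Hence $k<n$, and $t_j\ge d/(2m)$ for $2\le j\le k+1$. By (8),

$$g_{\rm BG}(\hat x)\ge\log(\hat x_i^2/\lambda)+k\log(1/\lambda)-O(1).$$

Comparison with (15) gives $\hat x_i=O(\sqrt\lambda)$. The columns on the support of $x^0$ are independent, so the residual bound controls the remaining entries of $\hat x-x^0$. ∎

**Proof of Proposition 2.2.** Let $b_j=(1^j,2^j,\dots,m^j)^\top$. Let $\Phi$ have rows $b_0^\top,\dots,b_{n-1}^\top$, and let $y=(1,0,\dots,0)^\top$. This is the Vandermonde column for the node $0$, so it has no representation with fewer than $n$ columns. By Proposition 2.3 both optimal costs are finite for every $\epsilon>0$. Since $\Psi$ shifts (1) by $2\log|\Psi|$,

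$$J_{\rm GSM}=2(n-1)\log\epsilon+O(1).$$

Choose $x$ with $b_0^\top x=1$ and $b_j^\top x=0$ for $1\le j<m$. It is feasible. Set $\nu_0=0$ and $\nu_j=\lceil(m-j)/(n-1)\rceil$ for $1\le j<m$, and take

$$W=\sum_{j=0}^{m-1}\epsilon^{-2\nu_j}b_jb_j^\top.$$

For the transformed design,

$$M:=W\odot G=W+\sum_{j=0}^{m-1}\sum_{l=1}^{n-1}\epsilon^{2-2\nu_j}b_{j+l}b_{j+l}^\top.$$

If $j+l<m$, then $\nu_j-1\le\nu_{j+l}$ and $b_{j+l}^\top x=0$. If $j+l\ge m$, then $\nu_j=1$ and the summand is bounded. The smallest eigenvalue of $W$ is bounded below. It follows that $W\preceq M\preceq CW$ and $x^\top Mx=O(1)$, uniformly for $\epsilon\le1$.

Also $\Phi W^{-1}\Phi^\top=\mathrm{diag}[\epsilon^{2\nu_0},\dots,\epsilon^{2\nu_{n-1}}]$, and Hermite's identity gives $\sum_{j=1}^{n-1}\nu_j=m-1$. Therefore

$$\mathcal L_{\rm BG}(W)\le\log|\Psi\Phi W^{-1}\Phi^\top\Psi|+O(1)=2(n-1)\log\epsilon+2(m-1)\log\epsilon+O(1).$$

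This bounds the gap from below, and (5) supplies the matching upper bound. ∎

### C. Proofs for Sections 3 and 4

Here $G$ is the Gram matrix of the transformed design. For $1\le|S|\le n$, the matrix $\Phi_S$ has full column rank and $v^\top\Phi_S\ne0$. Cauchy–Binet therefore gives

$$|G_S|\asymp\epsilon^{2|S|-2}. \tag{17}$$

**Proof of Proposition 3.1.** Put $k=\|x^0\|_0$ and $\lambda'=\lambda/\epsilon^2\to0$. By (4) and (17), uniformly in $x$,

$$g_{\rm GSM}(x)=\log\epsilon^{-2}+\log\Big(\epsilon^2+\sum_{1\le|S|\le n}\prod_{i\in S}\frac{x_i^2}{\lambda'}\Big)+O(1). \tag{18}$$

Comparison with $x^0$ shows that a minimizing sequence has cost at most

$$\log\epsilon^{-2}+k\log(1/\lambda')+O(1)=O(\log(1/\lambda)).$$

Since $g_{\rm GSM}\ge0$, we get $v^\top\Phi\hat x\to v^\top y\ne0$. Thus $\hat x$ stays away from zero, and $g_{\rm GSM}(\hat x)\ge\log\epsilon^{-2}-O(1)$. The data term is at least $\|y-\Phi\hat x\|^2/\lambda'$, so $\Phi\hat x\to y$.

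By (18), the product of any $k+1$ squared entries of $\hat x$ is $O(\lambda')$. So all but the $k$ largest entries tend to zero. On any subsequence where their positions are fixed, independence of the corresponding columns makes $\hat x$ converge to a feasible $k$-sparse vector. This vector must be $x^0$. ∎

**A normal form.** Rotate $v$ to the first axis, and rescale the columns so that $v^\top\phi_i=1$. Put $\eta=v^\top y$ and $h_0=h(|\eta|/\sqrt\lambda)$. Regard the $q_i$ as vectors in $\mathbb R^{n-1}$ and set $Q=[q_1,\dots,q_m]$, so that $T(x)=QD_xQ^\top$.

A shear of the form $I+O(\epsilon)$ maps the transformed columns to $(1,\epsilon q_i)$ and the transformed data to $(\eta,0)$. It changes $g_{\rm BG}$ by $O(\epsilon)$, uniformly in $x$ and $\lambda$. Indeed, if $t^{-1}G\preceq G'\preceq tG$ with $t\ge1$, then (3) gives

$$f(x,W/t;G')\le f(x,W;G)+3m\log t,$$

and the roles of $G$ and $G'$ can be exchanged.

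Since (6) implies $\epsilon=o(\theta)$, we may compute the penalty with $G=\mathbf 1\mathbf 1^\top+\epsilon^2Q^\top Q$. Write $s=\mathbf 1^\top x$ and $r=Qx$. Feasibility means $s=\eta$ and $r=0$.

**Lemma C.1.** *If a sequence $x$ satisfies $\mathcal E_{\rm BG}(x)\le h_0+O(\log(2+\theta))$, then $s\to\eta$, $r\to0$, and*

$$\mathcal E_{\rm BG}(x)\ge h_0+H(\theta T')-O(\epsilon),\qquad T'=T(x)-rr^\top/s.$$

*Proof.* Lemma A.2 with $c=v$ gives, for small $\epsilon$,

$$\mathcal E_{\rm BG}(x)\ge\frac{(s-\eta)^2+\epsilon^2\|r\|^2}{2\lambda}+H(Z/\sqrt\lambda)-O(\epsilon),\qquad Z=\begin{bmatrix}s&\epsilon r^\top\\ \epsilon r&\epsilon^2T(x)\end{bmatrix}.$$

The left side is at most $O(\log(1/\lambda))$, so $s\to\eta$. Then

$$H(Z/\sqrt\lambda)\ge h(|s|/\sqrt\lambda)=h_0+O(|s-\eta|).$$

Consequently

$$\epsilon^{-2}(s-\eta)^2+\|r\|^2=O\big(\lambda\epsilon^{-2}\log(2+\theta)\big).$$

The right side is $O(\lambda/\epsilon^2)$ if $\theta\le1$ and $O(\epsilon^2)$ if $\theta\ge1$. Hence $s-\eta=o(\epsilon)$ and $r\to0$.

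Block elimination writes $Z=L\,\mathrm{diag}[s,\epsilon^2T']\,L^\top$ with $L=I+O(\epsilon)$. The factors $L$ change each singular value by a factor $1+O(\epsilon)$, and so change $H$ by $O(\epsilon)$. Since $h(|s|/\sqrt\lambda)=h_0+o(\epsilon)$, the claim follows. ∎

**Proof of Proposition 3.2.** *Upper bound.* Fix a feasible $x$, and let the columns of $N$ be an orthonormal basis of $\mathbf 1^\perp$. Put $A=QD_xN$ and $B=QN$. The columns of $D_xQ^\top$ lie in $\mathbf 1^\perp$, so $D_xQ^\top=NA^\top$ and $AB^\top=T(x)$.

The matrix $V=[x,N]$ is invertible. Fix $W_1\succ0$ and define $W$ by

$$V^\top WV=\mathrm{diag}[\omega,\lambda^{-1/2}W_1],$$

where $\omega\in(0,1)$ minimizes $\omega+\log(1+\eta^2/(\lambda\omega))$. The minimum value is $h_0$. Since $V^\top GV=\mathrm{diag}[\eta^2,\epsilon^2B^\top B]$, we find

$$x^\top(W\odot G)x+\log\frac{|W+G/\lambda|}{|W|}=h_0+\theta\,\mathrm{tr}[AW_1A^\top]+\log|I+\theta BW_1^{-1}B^\top|.$$

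The left side differs from $f(x,W)$ by $O(\epsilon^2)$. This is because $\|W\odot G-W\|=O(\epsilon^2\lambda^{-1/2})$, while $W+G/\lambda\succeq c\lambda^{-1/2}I$ for some $c>0$ and $\log G_{ii}=O(\epsilon^2)$.

Subtract $h_0$, divide by $\theta$, pass to the limit, and then minimize over $W_1$ using Lemma A.1. This gives

$$\limsup\,(g_{\rm BG}(x)-h_0)/\theta\le P(x).$$

*Lower bound and minimizers.* The functions $h(\theta\sigma)/\theta$ converge locally uniformly in $\sigma$ to $h(\theta_0\sigma)/\theta_0$, or to $2\sigma$ if $\theta_0=0$. Lemma C.1 for the constant sequence $x$ therefore completes (7).

The lemma also applies to a minimizing sequence $\hat x$. For each feasible $x$, it gives

$$H(\theta T')/\theta\le P(x)+o(1),\qquad T'=T(\hat x)+o(1).$$

By concavity, $h(\theta\sigma)/\theta\ge h(\theta_1\sigma)/\theta_1$ when $\theta\le\theta_1$. So $T(\hat x)$ is bounded. Independence of the $\phi_i\phi_i^\top$ means that the linear map $x\mapsto(s,r,T(x))$ is injective, so $\hat x$ is bounded too. Every limit point $x^*$ is feasible, and satisfies $P(x^*)\le P(x)$ for all feasible $x$. ∎

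**Proof of Proposition 3.3.** *A generic rank property.* We first show that almost every $\Phi$ satisfies

$$\mathrm{rank}[\Phi D_z\Phi^\top]\le k\quad\Longrightarrow\quad\|z\|_0\le k. \tag{19}$$

For supports of size at most $n$, this follows from independence of the columns.

For a larger support $S$, consider the map $(\Phi_S,z)\mapsto\Phi_SD_z\Phi_S^\top$, with $\Phi_S$ of rank $n$ and $z\in(\mathbb R\setminus\{0\})^S$. Its derivative in $\Phi_S$ is onto the symmetric matrices. The symmetric matrices of rank $j\le k$ form a manifold of codimension $(n-j)(n-j+1)/2\ge m$.

The parametric transversality theorem says that almost every member of a family of maps that is jointly a submersion is transverse to a given submanifold (Guillemin & Pollack, 1974, Chapter 2). So for almost every $\Phi_S$, the set of $z$ giving rank $j$ is empty or discrete. This set is invariant under scaling, so it is empty. A finite union over $S$ and $j$ proves (19).

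*The cost of $x^0$.* Now $\theta\to\infty$. Let $S$ be the support of $x^0$, and put $D=\mathrm{diag}[x^0_S]$ and $W_S=(DG_SD)^{-1}$. Taking $W=\mathrm{diag}[W_S,\tau I]$ with $\tau\to\infty$ gives

$$\mathcal E_{\rm BG}(x^0)\le\log|W_S\odot G_S+G_S/\lambda|+\log|G_S|+O(1).$$

Since $G_S\succeq c\epsilon^2I$, we have $\|W_S\odot G_S\|=O(\epsilon^{-2})$ and $G_S/\lambda\succeq c\theta^2\epsilon^{-2}I$. Using (17),

$$\mathcal E_{\rm BG}(x^0)\le2\log|G_S|-k\log\lambda+O(1)=h_0+2(k-1)\log\theta+O(1).$$

*Convergence.* Apply Lemma C.1 to a minimizing sequence. Since $H(\theta T')\ge2k\log(\theta\sigma_k(T'))$, we get $\sigma_k(T')=O(\theta^{-1/k})$. Hence $\sigma_k(T(\hat x))\to0$.

In the normal form, $\Phi D_z\Phi^\top$ is congruent to

$$\begin{bmatrix}\mathbf 1^\top z&(Qz)^\top\\ Qz&T(z)\end{bmatrix}. \tag{20}$$

By (19), any $z$ with $Qz=0$ and $\sigma_k(T(z))=0$ is therefore $k$-sparse. If $\|\hat x\|\to\infty$ along a subsequence, a limit point of $\hat x/\|\hat x\|$ would be a nonzero $k$-sparse null vector of $\Phi$, which is impossible. So $\hat x$ is bounded. Each limit point is feasible and $k$-sparse, and thus equals $x^0$. ∎

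The congruence (20) also shows that $\mathrm{rank}\,T(x^0)=k-1$, as used in Section 4.

**Proof of Proposition 4.1.** Let $e_1,\dots,e_n$ be the standard basis. For the design with columns $e_a$ and $e_a+e_b$, $a<b$, the matrices $\phi_i\phi_i^\top$ form a basis of the symmetric matrices. Hence they do so for almost every design.

The standing assumptions of Section 3 also hold almost everywhere. So does uniqueness of $x^0$ as the sparsest solution, because any other set of at most $k$ columns spans a space meeting the span of its support columns in a proper subspace. Proposition 3.1 gives the claim for VB-GSM.

By (20), a vector $x$ is feasible with $T(x)=0$ exactly when

$$\sum_i\frac{x_i}{v^\top\phi_i}\phi_i\phi_i^\top=\frac{yy^\top}{v^\top y}.$$

This equation has a unique solution $x^\sharp$, which is the unique feasible minimizer of $P$ for every $\theta_0$. Since $\theta$ is bounded, Proposition 3.2 applied along subsequences shows that minimizing sequences for VB-BG converge to $x^\sharp$.

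The coefficient of $\phi_i\phi_i^\top$ in the expansion of $yy^\top$ is a rational function of $(\Phi,x^0)$. It suffices to show that this function is not identically zero, since it is then nonzero almost everywhere.

If $i$ is in the prescribed support, choose $x^0$ so that $y=\phi_i$, and the coefficient is $1$. Otherwise, order the design above so that two support columns are $e_1,e_2$ and $\phi_i=e_1+e_2$. Giving those two columns weight $1$ and the others weight $0$ again makes $y=\phi_i$. Thus every entry of $x^\sharp$ is nonzero almost everywhere. ∎
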